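# Linear diameter implies polynomial time for the reconfiguration CSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reconfiguration constraint satisfaction problem $\mathrm{RCSP}(\Gamma)$ asks whether two solutions of an instance over a constraint language $\Gamma$ are joined by a sequence of solutions in which one variable changes at each step. Kimura proved that the problem is in P when $\Gamma$ is invariant under an ordered partial Maltsev operation, and that the components of the solution graphs then have linear diameter. We show that the diameter bound is sufficient by itself. Let $\Gamma$ be a fixed finite language on a finite domain. If the components of the solution graphs of all $n$-variable instances have diameter $O(n)$, then $\mathrm{RCSP}(\Gamma)$ is decidable in polynomial time, with an exponent depending on $\Gamma$. The proof rests on two structural results for finite languages. First, linear diameter implies that every variable needs only a bounded number of changes. Second, unless the worst-case diameter is $\Omega(n^2)$, every component of every solution complex is contractible.

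## 1 Introduction

An instance of the constraint satisfaction problem (CSP) consists of variables over a finite domain $D$ and constraints on them. The relations allowed in the constraints form the constraint language $\Gamma$. The solutions are the vertices of the *solution graph*, in which two solutions are adjacent if they differ in one variable. The reconfiguration CSP (RCSP) is the problem of deciding whether two given solutions lie in the same component of this graph.

For Boolean languages with constants, Gopalan et al. [14] classified the complexity of the RCSP, with a correction by Schwerdtfeger [25]. If the language is *safely tight*, then the problem is in P and all components have linear diameter. Otherwise the problem is PSPACE-complete and the diameter can be exponential.

For larger domains, Kimura [16] proposed an approach through partial operations. Given a total order on $D$, the *ordered partial Maltsev operation* satisfies $M(x,y,y)=M(y,y,x)=x$ for $x\le y$ and is undefined elsewhere. Kimura showed that the RCSP is in P for every language invariant under such an operation, and that the diameter is again linear. This extends two of the three safely tight classes, namely the safely OR-free and safely NAND-free languages. He also showed that the third, the safely componentwise bijunctive class, is not described by any finite set of partial operations.

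In each of these cases, the algorithm and the diameter bound both come from an explicit rule for choosing the next step. A diameter bound alone supplies no such rule, and on its face gives only membership in NP. We prove that a linear bound nevertheless yields an algorithm.

**Our contribution.** Say that a finite language $\Gamma$ on a finite domain has *linear diameter* if there is a constant $C$ such that, for every instance with $n$ variables, every component of the solution graph has diameter at most $Cn$. Our main result is the following (Theorem 5.4).

> If $\Gamma$ has linear diameter, then $\mathrm{RCSP}(\Gamma)$ is in P.

No invariance under a total or partial operation is assumed. The hypothesis holds for Kimura's languages and for all three safely tight classes, so for Boolean languages with constants it describes exactly the polynomial side of the dichotomy. It is strictly weaker than Kimura's hypothesis. In particular, it covers an extension of safe componentwise bijunctivity to every finite domain (Section 6).

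The proof has three parts.

1. If $\Gamma$ has linear diameter, then any two connected solutions are joined by a walk in which *each* variable changes at most $K$ times, where $K$ depends only on $\Gamma$ (Theorem 3.1).
2. For every finite $\Gamma$, either the worst-case diameter is $\Omega(n^2)$ or all components of all solution complexes are contractible (Theorem 4.1).
3. If all these components are contractible, then connectivity passes from a finite regular cover of an instance to the instance itself (Theorem 5.1).

By the first part, it suffices to consider polynomially many histories for each variable. The other two parts show that a linear programming relaxation over these histories has no false positives.

Our algorithm decides connectivity but does not output a walk, and its exponent depends on $\Gamma$. Where Kimura's greedy algorithm applies, it has a better time bound and finds a walk.

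**Related work.** Brewster et al. [4] observed that polynomial diameter places graph recoloring in NP, and asked which target graphs have polynomial diameter. Briceño et al. [5] related connectedness of solution spaces to dismantlability. Topological methods give polynomial-time algorithms for 3-recoloring [8], for square-free targets [27], and for classes of digraphs [20]. Our theorem does not contain these results, since 3-recoloring already has quadratic diameter [8]. The lower bound in Lemma 4.2 generalizes the winding phenomenon behind that example.

Building on Larose and Zádori [19], Meyer [21] and Meyer and Opršal [22] derived contractibility of components from a Taylor polymorphism. The latter authors combined it with a fixed point theorem. We instead derive contractibility from a diameter bound. Our approximation of mapping spaces by larger instances follows ideas of Dochtermann [11] and of Dochtermann and Schultz [12].

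Analytic methods were applied to polymorphisms by Kun and Szegedy [18], and the small influences of cyclic operations were exploited by Brown-Cohen and Raghavendra [6]. Connections between linear programming, symmetric operations and lifts of instances appear in [7, 17]. Our use of a finite set of time points resembles the sampling method of [1]. Lemma 3.2 plays a role similar to that of canonical functions in infinite-domain CSPs [2].

**Organization.** Section 2 fixes notation and states the results that we quote. Section 3 bounds the number of changes of a variable, and Section 4 proves contractibility. The algorithm is given in Section 5. Section 6 presents languages to which it applies, and Section 7 lists open questions.

## 2 Preliminaries

We first define the problem and its diameter function, and then attach a polyhedral complex to each instance.

### 2.1 Definitions

Let $D$ be a finite set with $|D|\ge2$. A *constraint language* $\Gamma$ is a finite set of relations on $D$. An *instance* $I$ over $\Gamma$ has a finite set $V$ of variables and finitely many constraints $R(x_1,\dots,x_r)$ with $R\in\Gamma$. We write $\mathrm{Sol}(I)\subseteq D^V$ for its set of solutions and $G(I)$ for its solution graph. The problem $\mathrm{RCSP}(\Gamma)$ asks, given $I$ and $s,t\in\mathrm{Sol}(I)$, whether $s$ and $t$ are connected in $G(I)$.

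Let $\Gamma^c$ be $\Gamma$ together with all singleton unary relations. The problem with constants, $\mathrm{RCSP}_{\mathrm C}(\Gamma)$, is polynomial-time equivalent to $\mathrm{RCSP}(\Gamma^c)$.

Closing $\Gamma$ under identification of variables keeps it finite and does not change the solution sets that can be expressed. We therefore work with this closure and assume throughout that **the variables within each constraint are distinct**. We also allow variables that occur in no constraint. This increases the function defined next by at most $n$.

**Definition 2.1.** Let $\mathrm{diam}_\Gamma(n)$ be the largest diameter of a component of $G(I)$, over all instances $I$ over $\Gamma$ with at most $n$ variables.

- $\Gamma$ has *linear diameter* if $\mathrm{diam}_\Gamma(n)=O(n)$.
- $\Gamma$ is *$K$-bounded* if any two connected solutions of any instance are joined by a walk in which every variable changes at most $K$ times.

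**Lemma 2.2.** *Suppose that two solutions differ on a set of variables no two of which occur in a common constraint. Then changing these variables one at a time gives a walk in the solution graph.*

*Proof.* At every step, each constraint sees the tuple that it sees in one of the two solutions. ∎

### 2.2 Solution complexes

Let $P$ be the simplex of probability distributions on $D$. We identify the elements of $D$ with the vertices of $P$. The following is the usual Hom complex, written for CSP instances.

**Definition 2.3.** The *solution complex* of $I$ is
$$X(I)=\Big\{\mu\in P^V:\ \prod_{x\in V}\operatorname{supp}\mu_x\subseteq \mathrm{Sol}(I)\Big\}.$$

It is a union of faces of the polytope $P^V$, which we call its *cells*. Its 1-skeleton is $G(I)$. Hence two solutions are connected in $G(I)$ if and only if they are joined by a continuous path in $X(I)$. A point $\mu$ belongs to $X(I)$ exactly when $\prod_i\operatorname{supp}\mu_{x_i}\subseteq R$ for each constraint $R(x_1,\dots,x_r)$.

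Put $\eta=1/(2|D|)$. Define $\theta:P\to P$ by taking $\theta(\mu)(d)$ proportional to $\max\{\mu(d)-\eta,0\}$. This map is well defined and continuous, it fixes the vertices of $P$, and $\operatorname{supp}\theta(\mu)=\{d:\mu(d)>\eta\}$. Consequently,
$$\|\mu-\mu'\|_\infty\le\eta\quad\Longrightarrow\quad \operatorname{supp}\theta(\mu')\subseteq\operatorname{supp}\mu. \tag{1}$$
We apply $\theta$ to points of $P^V$ one variable at a time.

**Definition 2.4.** Let $\mathcal E$ be a family of nonempty subsets covering a finite set $Y$. The instance $I\otimes\mathcal E$ has variable set $V\times Y$. It has the constraint $R((x_1,y_1),\dots,(x_r,y_r))$ whenever $R(x_1,\dots,x_r)$ is a constraint of $I$ and $y_1,\dots,y_r$, not necessarily distinct, lie in a common member of $\mathcal E$.

For $\nu\in P^{V\times Y}$, call $\nu^y=(\nu_{(x,y)})_{x\in V}$ the *layer* at $y$. The definitions give
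$$\nu\in X(I\otimes\mathcal E)\iff\text{for each }E\in\mathcal E,\text{ the layers }\nu^y\ (y\in E)\text{ lie in a common cell of }X(I). \tag{2}$$
If $s\in\mathrm{Sol}(I)$, we also write $s$ for the solution of $I\otimes\mathcal E$ whose layers all equal $s$.

### 2.3 Known results

Besides textbook algebraic topology [15], we use the following three theorems.

**Theorem 2.5** (Serre [26]). *Let $X$ be a simply connected finite complex. If $\pi_k(X)$ is a torsion group for every $k\ge2$, then $H_k(X;\mathbb Q)=0$ for every $k\ge1$.*

**Theorem 2.6** (Smith; see [3, Chapter III]). *Let $p$ be prime, and let $\mathbb Z_p$ act simplicially on a contractible finite simplicial complex. Then the fixed point set is a polyhedron with the mod $p$ homology of a point. In particular, it is path connected.*

Give a finite power $Y^p$ the uniform probability measure. For $f:Y^p\to[0,1]$, let $f=\sum_{A\subseteq\{1,\dots,p\}}f_A$ be its orthogonal (Efron–Stein) decomposition. The *low-degree influences* of $f$ are
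$$\mathrm{Inf}_i^{\le k}(f)=\sum_{A\ni i,\ |A|\le k}\|f_A\|_2^2 .$$
By Parseval's identity, their sum over $i$ is at most $k$.

**Theorem 2.7** (Dinur, Mossel and Regev [10, Theorem 3.1]). *Let $M$ be a symmetric stochastic matrix on a finite set $Y$. Assume that its eigenvalue $1$ is simple and that all other eigenvalues have absolute value less than $1$. For all $\alpha,\beta\in(0,1)$ there are $\delta>0$ and $k\in\mathbb N$ such that the following holds for every $p$. If $f,g:Y^p\to[0,1]$ satisfy $\mathbb Ef\ge\alpha$, $\mathbb Eg\ge\beta$ and $\mathrm{Inf}^{\le k}_i(f)<\delta$ for all $i$, then $\langle f,M^{\otimes p}g\rangle>0$.*

This is a qualitative form of the cited theorem. That theorem gives the lower bound $c-\varepsilon$ for any prescribed $\varepsilon>0$, where $c>0$ is a Gaussian probability determined by $M$ and the two means. To obtain the form above, scale $f$ and $g$ down to have means $\alpha$ and $\beta$, and take $\varepsilon=c/2$.

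## 3 Linear diameter and the number of changes of a variable

Every $K$-bounded language has linear diameter. This section proves the converse. Throughout the section, $C$ is a positive integer with $\mathrm{diam}_\Gamma(n)\le Cn$ for all $n$.

**Theorem 3.1.** *If $\mathrm{diam}_\Gamma(n)\le Cn$ for all $n$, then $\Gamma$ is $K$-bounded for $K=2C|D|^{2C+1}$.*

A *word* is a sequence $w=w_0\cdots w_\ell$ over $D$, with $\ell\ge0$, in which consecutive letters differ. Its *length* is $|w|=\ell$. A walk in $G(I)$ assigns to each variable the word of its successive values. A family $(w_x)_{x\in V}$ obtained in this way is called *realizable* in $I$. Realizability is preserved when constraints are deleted, or when variables are deleted together with their constraints.

The key step is to shorten a walk by a rule that treats equal words equally.

**Lemma 3.2.** *For every finite set $W$ of words there is a map $\rho$ from $W$ to words with the following properties.*

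1. *$\rho(w)$ has the same first and last letters as $w$.*
2. *$\sum_{w\in W}|\rho(w)|\le C|W|$.*
3. *If a family $(w_x)$ of words from $W$ is realizable in an instance, then so is $(\rho(w_x))$.*

We first deduce the theorem from this lemma.

*Proof of Theorem 3.1.* Let $s$ and $t$ be connected solutions. Choose a walk from $s$ to $t$ whose set $W$ of distinct words is as small as possible. Lemma 3.2 gives a walk from $s$ to $t$ whose set of words is $\rho(W)$. By minimality, $\rho$ is injective.

By property 2, at least half of the words $\rho(w)$ have length at most $2C$. There are at most $|D|^{2C+1}$ such words, so $|W|\le2|D|^{2C+1}$. By property 2 again, every word in the new walk has length at most $C|W|\le K$. ∎

To prove Lemma 3.2, we start with a bound in expectation.

**Lemma 3.3.** *If $s$ and $t$ are connected in $G(I)$, then there is a probability distribution on paths from $s$ to $t$ under which the expected number of changes of each variable is at most $C$.*

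*Proof.* Let $\mathrm{ch}_\gamma(x)$ be the number of changes of $x$ along a path $\gamma$. Take positive integers $a_x$ for $x\in V$. Replace each variable $x$ by $a_x$ copies, and impose every constraint on all choices of copies. The solutions induced by $s$ and $t$ are connected by Lemma 2.2. They are therefore joined by a walk with at most $C\sum_xa_x$ steps.

For each $x$, keep a copy that changes least often in this walk. The result is a walk in $G(I)$. Deleting closed subwalks gives a simple path $\gamma$ from $s$ to $t$ with
$$\sum_x a_x\,\mathrm{ch}_\gamma(x)\le C\sum_xa_x .$$
There are finitely many simple paths. By scaling and continuity, such a path thus exists for all nonnegative real weights $a_x$. The minimax theorem gives the required distribution. ∎

*Proof of Lemma 3.2.* We may assume that $W$ is nonempty.

*Step 1: a universal instance.* A *timed word* is a tuple $q=(w;\tau_0,\dots,\tau_\ell)$, where $w\in W$, $\ell=|w|$, and $\tau_0<\dots<\tau_\ell$ are positive integers. It describes a value $q(\tau)$ that equals $w_0$ at time $0$ and changes from $w_{i-1}$ to $w_i$ at time $\tau_i$, for $1\le i\le\ell$. The number $\tau_0$ serves only to distinguish copies.

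Let $U$ be the countable instance whose variables are the timed words. For $R\in\Gamma$, it has the constraint $R(q_1,\dots,q_r)$ whenever

- the $q_i$ are distinct and no two of them change at the same time, and
- $(q_1(\tau),\dots,q_r(\tau))\in R$ for all $\tau\ge0$.

Enumerate the variables, and let $U_j$ be the finite instance induced by the first $j$ of them. The assignment of first letters and the assignment of last letters are connected in $G(U_j)$, by Lemma 2.2 applied at each time. Hence Lemma 3.3 gives a random family of words $\Lambda_j$ that is realizable in $U_j$, has the prescribed first and last letters, and satisfies $\mathbb E|\Lambda_j(q)|\le C$ for each variable $q$ of $U_j$.

*Step 2: a limit.* There are finitely many words of each length. By Markov's inequality, the laws of the $\Lambda_j$ on any fixed finite set of variables form a tight family. Along a diagonal subsequence, all these laws converge to a consistent system of probability distributions. Kolmogorov's extension theorem gives a random family $\Lambda$ of words indexed by all variables of $U$.

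By Fatou's lemma, $\mathbb E|\Lambda(q)|\le C$ for every $q$. Moreover, almost surely, $\Lambda$ has the prescribed first and last letters and its restriction to every $U_j$ is realizable. Indeed, there are countably many finite families violating these requirements, and each has probability zero along the subsequence and hence in the limit.

*Step 3: the map $\rho$.* For $w\in W$ of length $\ell$, define the random variable
$$g(w)=\liminf_{\tau_0\to\infty}\ \liminf_{\tau_1\to\infty}\cdots\liminf_{\tau_\ell\to\infty}\ |\Lambda(w;\tau_0,\dots,\tau_\ell)| .$$
Applying Fatou's lemma $\ell+1$ times gives $\mathbb E\,g(w)\le C$. Fix an outcome $\Lambda$ that has the almost sure properties of Step 2 and satisfies $\sum_{w\in W}g(w)\le C|W|$.

Write $\exists^\infty$ for "there are infinitely many". If a sequence in $\mathbb N\cup\{\infty\}$ has a finite lower limit, then it takes that value infinitely often. Therefore
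$$\exists^\infty\tau_0\cdots\exists^\infty\tau_\ell:\quad |\Lambda(w;\tau_0,\dots,\tau_\ell)|=g(w).$$
The quantifier $\exists^\infty$ distributes over finite disjunctions, and there are finitely many words of length $g(w)$. So one of them, which we call $\rho(w)$, satisfies
$$\exists^\infty\tau_0\cdots\exists^\infty\tau_\ell:\quad \Lambda(w;\tau_0,\dots,\tau_\ell)=\rho(w). \tag{3}$$
Properties 1 and 2 follow.

*Step 4: realizability.* Consider a walk in $G(I)$ with words $w_x\in W$. For every $x$ we choose witnesses $\tau_0(x),\tau_1(x),\dots$ for the successive quantifiers in (3) with $w=w_x$. First choose all the numbers $\tau_0(x)$. Then go through the steps of the walk in order, and choose $\tau_i(x)$ when $x$ makes its $i$th change. Each choice has infinitely many possibilities for which the remaining quantified statement is true. We can therefore make it larger than every number chosen before.

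We obtain distinct timed words $q_x$ with $\Lambda(q_x)=\rho(w_x)$. No two of them change simultaneously, and at each time $\tau$ the assignment $x\mapsto q_x(\tau)$ is a solution on the given walk. Thus $x\mapsto q_x$ is an injection into some $U_j$ that sends constraints to constraints. Since $\Lambda$ is realizable in $U_j$, the family $(\rho(w_x))$ is realizable in $I$. ∎

## 4 Subquadratic diameter and contractibility

We now show that a single non-contractible component forces quadratic distances in larger instances.

**Theorem 4.1.** *Let $\Gamma$ be a constraint language. Either $\mathrm{diam}_\Gamma(n)=\Omega(n^2)$, or every component of $X(I)$ is contractible for every instance $I$ over $\Gamma$.*

We need two lemmas. The first treats infinite fundamental groups.

**Lemma 4.2.** *If a component $X$ of some $X(I)$ has infinite fundamental group, then $\mathrm{diam}_\Gamma(n)=\Omega(n^2)$.*

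*Proof.* The 1-skeleton of the universal cover $\widetilde X$ is infinite, connected and locally finite. Let $d$ be its graph distance. For every $L\ge1$ it contains a shortest path $\tilde u^0,\dots,\tilde u^L$. Let $u^0,\dots,u^L$ be the image of this path in $G(I)$.

Put $\mathcal E=\{\{i-1,i\}:1\le i\le L\}$. Consider the two solutions of $I\otimes\mathcal E$ with layers
$$a=(u^0,u^0,\dots,u^0),\qquad b=(u^0,u^1,\dots,u^L).$$
They are connected. Indeed, for $j=1,\dots,L$ in turn, replace $u^{j-1}$ by $u^j$ in the layers $j,\dots,L$, one layer at a time. By (2), all intermediate assignments are solutions.

Now take any walk from $a$ to $b$, and view it as a continuous path. By (2), linear interpolation between consecutive layers gives a continuous map $F:[0,1]\times[0,L]\to X$. Here $F(0,\cdot)$ is constant and $F(1,\cdot)$ traces $u^0,\dots,u^L$. Lift $F$ to $\widetilde X$ so that the latter path becomes $\tilde u^0,\dots,\tilde u^L$. The constant path lifts to a single vertex $o$.

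It follows that at least $d(o,\tilde u^i)$ steps of the walk take place in layer $i$. Since $d(o,\tilde u^i)+d(o,\tilde u^{L-i})\ge|L-2i|$, the walk has length at least
$$\frac12\sum_{i=0}^L|L-2i|\ \ge\ \frac{L^2}{4}.$$
The instance $I\otimes\mathcal E$ has $(L+1)|V|$ variables, and $\mathrm{diam}_\Gamma$ is nondecreasing. The lemma follows. ∎

The second lemma represents higher homotopy classes by loops in other instances.

**Lemma 4.3.** *Let $s\in\mathrm{Sol}(I)$, $k\ge2$ and $\alpha\in\pi_k(X(I),s)$. There are an instance $I'=I\otimes\mathcal E$ and an element $\beta\in\pi_1(X(I'),s)$ such that, for every integer $j$, $\beta^j=1$ implies $j\alpha=0$.*

*Proof.* Let $Z$ be the sphere $S^{k-1}$. Let $\mathcal M$ be the space of continuous maps $Z\to X(I)$, based at the constant map $s$. Evaluation at a point of $Z$ is a fibration $\mathcal M\to X(I)$ with fiber $\Omega^{k-1}X(I)$, and the constant maps form a section. By the long exact sequence, $\pi_k(X(I),s)=\pi_1(\Omega^{k-1}X(I))$ embeds in $\pi_1(\mathcal M)$. Represent the image of $\alpha$ by a map
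$$\varphi:[0,1]\times Z\to X(I),\qquad \varphi(0,\cdot)=\varphi(1,\cdot)=s.$$

Choose $\varepsilon>0$ such that $\|\varphi(\tau,z)-\varphi(\tau,z')\|_\infty\le\eta$ for all $\tau$ whenever $z$ and $z'$ are at distance less than $\varepsilon$. Choose a finite set $Y\subseteq Z$ whose open $\varepsilon$-balls cover $Z$, and a partition of unity $(\lambda_y)_{y\in Y}$ subordinate to these balls. Let $E_z$ be the set of points of $Y$ at distance less than $\varepsilon$ from $z$. Put $\mathcal E=\{E_z:z\in Z\}$ and $I'=I\otimes\mathcal E$.

Define $a(\tau)$ by its layers $a(\tau)^y=\theta(\varphi(\tau,y))$. By (1), the layers with $y\in E_z$ lie in the smallest cell containing $\varphi(\tau,z)$. By (2), $a$ is therefore a loop in $X(I')$ based at $s$. Also by (2), the formula
$$e(\nu)(z)=\sum_{y\in Y}\lambda_y(z)\,\nu^y$$
defines a continuous based map $e:X(I')\to\mathcal M$.

The point $e(a(\tau))(z)$ lies in the smallest cell containing $\varphi(\tau,z)$. Since cells are convex, the straight-line homotopy shows that $e_*[a]=[\varphi]$ in $\pi_1(\mathcal M)$. Thus $\beta=[a]$ has the required property. ∎

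*Proof of Theorem 4.1.* Assume that $\mathrm{diam}_\Gamma(n)$ is not $\Omega(n^2)$. By Lemma 4.2, all components of all solution complexes have finite fundamental groups. By Lemma 4.3, their higher homotopy groups are torsion groups.

Let $X$ be such a component. Its universal cover $\widetilde X$ is a finite complex, and Theorem 2.5 shows that $\widetilde X$ has Euler characteristic $1$. Hence
$$1=\chi(\widetilde X)=|\pi_1(X)|\cdot\chi(X),$$
and $\pi_1(X)$ is trivial.

This holds for every instance. A second application of Lemma 4.3, with $j=1$, shows that all higher homotopy groups vanish. By Whitehead's theorem, every component is contractible. ∎

## 5 Algorithm for RCSP with linear diameter

Section 5.1 shows that contractibility lets us pass from a walk in a symmetric instance to a walk in its quotient. Section 5.2 uses this to prove that a linear program is sound.

### 5.1 Quotients by finite groups

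Let a finite group $H$ permute the variables of an instance $J$. Call the action *admissible* if it sends each constraint to a constraint with the same relation, and the variables of each constraint lie in distinct orbits. Replacing every variable by its orbit then gives an instance $J/H$.

The group acts on $X(J)$ by $(h\mu)_{hx}=\mu_x$. A point is fixed exactly when it is constant on orbits. We can thus identify
$$X(J)^H=X(J/H). \tag{4}$$

**Theorem 5.1.** *Assume that every component of every solution complex over $\Gamma$ is contractible. Let a finite group $H$ act admissibly on an instance $J$ over $\Gamma$, and let $s,t$ be $H$-invariant solutions. If $s$ and $t$ are connected in $G(J)$, then they are connected in $G(J/H)$.*

For groups of prime order, this follows from Theorem 2.6. We handle a general group by introducing an auxiliary cyclic symmetry and averaging. The next lemma is what makes averaging compatible with the constraints.

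For a vertex $y$ of a graph $Y$, let $N[y]$ be its closed neighborhood. For $\mathbf y\in Y^p$, put $N[\mathbf y]=N[y_1]\times\dots\times N[y_p]$.

**Lemma 5.2.** *Let $Y$ be a finite connected graph with at least two vertices, and let $r\ge1$. The following holds for all sufficiently large $p$. If $S_1,\dots,S_r\subseteq Y^p$ are invariant under cyclic shifts of the coordinates and have density at least $\eta$, then some set $N[\mathbf y]$ meets all of them.*

*Proof.* Let $\mathcal L$ be the Laplacian matrix of $Y$, and put $M=\mathrm{Id}-\mathcal L/(2|Y|)$. This matrix is symmetric and stochastic. Its eigenvalues lie in $[0,1]$, and $1$ is simple because $Y$ is connected. Take $\delta$ and $k$ from Theorem 2.7 with $\alpha=\eta$ and $\beta=1/(r+1)$, and let $p>k/\delta$.

By cyclic invariance, the $p$ low-degree influences of the indicator $1_{S_j}$ are equal. Each is therefore at most $k/p<\delta$. Let $B_j=\{\mathbf y:N[\mathbf y]\cap S_j=\emptyset\}$. Since $M$ has nonzero entries only between equal or adjacent vertices,
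$$\langle1_{S_j},M^{\otimes p}1_{B_j}\rangle=0.$$
By Theorem 2.7, $B_j$ has density less than $1/(r+1)$. Hence some $\mathbf y$ lies outside $B_1\cup\dots\cup B_r$. ∎

*Proof of Theorem 5.1.* We may assume that $H$ is nontrivial.

*Step 1: a connected invariant family of paths.* Let $Z$ be the one-dimensional complex with vertex set $H$ and one oriented edge from $g$ to $h$ for each ordered pair of distinct elements. It is connected. Left multiplication acts freely on its vertices and on its edges.

Choose a path $\gamma$ from $s$ to $t$ in $X(J)$, and assign the path $h\gamma$ to the vertex $h$. The component containing $s$ is simply connected. So for each $h\ne1$ we can assign to the edge from $1$ to $h$ a homotopy from $\gamma$ to $h\gamma$ with fixed endpoints. These edges represent each edge orbit exactly once. Translating by $H$ gives a continuous map $\varphi:[0,1]\times Z\to X(J)$ with
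$$\varphi(0,z)=s,\qquad\varphi(1,z)=t,\qquad\varphi(\tau,hz)=h\varphi(\tau,z).$$

Subdivide all edges of $Z$ into the same large number of equal segments. We obtain a finite connected graph $Y$, on which $H$ acts, such that
$$\|\varphi(\tau,y)-\varphi(\tau,y')\|_\infty\le\eta\qquad\text{for all }\tau\text{ and all }y'\in N[y]. \tag{5}$$

*Step 2: cyclic symmetry.* Choose a prime $p$ large enough for Lemma 5.2 to hold for every arity $r$ occurring in $\Gamma$. Let
$$J'=J\otimes\{N[\mathbf y]:\mathbf y\in Y^p\}.$$
The group $H$ acts on $J'$ by $h(x,\mathbf y)=(hx,(hy_1,\dots,hy_p))$. This action is admissible because the action on $J$ is. The group $\mathbb Z_p$ acts on $J'$ by shifting $\mathbf y$ cyclically, and the two actions commute.

Define $a(\tau)$ by its layers $a(\tau)^{\mathbf y}=\theta(\varphi(\tau,y_1))$. By (1) and (5), the layers indexed by $N[\mathbf y]$ lie in the smallest cell containing $\varphi(\tau,y_1)$. Hence $a(\tau)\in X(J')$ by (2). The equivariance of $\varphi$ shows that $a(\tau)$ is fixed by $H$. By (4), $s$ and $t$ lie in the same component of $X(J'/H)$.

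This component is contractible by assumption. It is preserved by $\mathbb Z_p$, which fixes $s$ and $t$ and acts simplicially on the barycentric subdivision. Theorem 2.6 therefore gives a path $\nu(\tau)$ from $s$ to $t$ in $X(J')$ whose points are fixed by both $H$ and $\mathbb Z_p$.

*Step 3: averaging.* Put
$$\mu(\tau)=\frac1{|Y|^p}\sum_{\mathbf y\in Y^p}\nu(\tau)^{\mathbf y}.$$
Then $\theta(\mu(\tau))$ depends continuously on $\tau$, is fixed by $H$, and runs from $s$ to $t$. By (4), it remains to show that it lies in $X(J)$.

Fix $\tau$, a constraint $R(x_1,\dots,x_r)$ of $J$, and values $d_j$ with $\mu(\tau)_{x_j}(d_j)>\eta$. The sets
$$S_j=\{\mathbf y\in Y^p:\ d_j\in\operatorname{supp}\nu(\tau)_{(x_j,\mathbf y)}\}$$
are invariant under cyclic shifts and have density greater than $\eta$. By Lemma 5.2, there are points $\mathbf y^j\in S_j$ in a common set $N[\mathbf y]$. Thus $R((x_1,\mathbf y^1),\dots,(x_r,\mathbf y^r))$ is a constraint of $J'$. Since $\nu(\tau)\in X(J')$, we obtain $(d_1,\dots,d_r)\in R$, as required. ∎

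### 5.2 A linear program for trajectories

Let $(I,s,t)$ be an instance of $\mathrm{RCSP}(\Gamma)$ with $n$ variables and $m$ constraints, and let $K\ge1$ be an integer. Put $L=Kn^2$. Divide the times $1,\dots,L$ into $Kn$ consecutive blocks of length $n$. In each block, allot one time to each variable, with different variables receiving different times.

A *trajectory* of a variable $x$ is a map $q:\{0,\dots,L\}\to D$ such that $q(0)=s_x$, $q(L)=t_x$, and $q(\tau)\ne q(\tau-1)$ for at most $K$ times $\tau$, all of them allotted to $x$. Let $Q_x$ be the set of trajectories of $x$. Then
$$|Q_x|\le(1+Kn|D|)^K.$$
For a constraint $c=R(x_1,\dots,x_r)$, let $Q_c$ consist of the tuples $(q_1,\dots,q_r)\in\prod_jQ_{x_j}$ with $(q_1(\tau),\dots,q_r(\tau))\in R$ for all $\tau$.

The program $\mathrm{LP}_K(I,s,t)$ asks for probability distributions $\lambda_x$ on $Q_x$ and $\lambda_c$ on $Q_c$ such that
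$$\sum_{\mathbf q\in Q_c:\ q_j=q}\lambda_c(\mathbf q)=\lambda_{x_j}(q) \tag{6}$$
for every constraint $c=R(x_1,\dots,x_r)$, every $j$, and every $q\in Q_{x_j}$.

**Lemma 5.3.**

1. *If $s$ and $t$ are joined by a walk in which each variable changes at most $K$ times, then $\mathrm{LP}_K(I,s,t)$ is feasible.*
2. *Assume that every component of every solution complex over $\Gamma$ is contractible. If $\mathrm{LP}_K(I,s,t)$ is feasible, then $s$ and $t$ are connected in $G(I)$.*

*Proof.* For the first statement, the walk has at most $Kn$ steps. Perform its $i$th step in the $i$th block, at the time allotted to the variable that changes. The point masses on the resulting trajectories form a feasible solution.

For the second statement, take a rational feasible solution with common denominator $N$. For each variable $x$, form a list $q_{x,1},\dots,q_{x,N}$ in which each trajectory $q$ occurs $N\lambda_x(q)$ times. For each constraint $c=R(x_1,\dots,x_r)$, form a list of $N$ tuples from $\lambda_c$ in the same way.

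Let $H$ be the symmetric group on $\{1,\dots,N\}$. By (6), there are $g_{c,1},\dots,g_{c,r}\in H$ such that the $i$th tuple in the list of $c$ is
$$\big(q_{x_1,g_{c,1}(i)},\dots,q_{x_r,g_{c,r}(i)}\big).$$
Define an instance $J$ with variable set $V\times H$ and, for each $c$ and each $h\in H$, the constraint
$$R\big((x_1,g_{c,1}h),\dots,(x_r,g_{c,r}h)\big).$$
The action $g\cdot(x,h)=(x,hg^{-1})$ is admissible, and $J/H=I$.

Let the variable $(x,h)$ follow the trajectory $q_{x,h(1)}$. The constraint indexed by $c$ and $h$ then sees the tuple in position $h(1)$ of the list of $c$. It is therefore satisfied at all times. At any one time, only copies of a single variable of $I$ change, and no two such copies share a constraint. By Lemma 2.2, the $H$-invariant solutions induced by $s$ and $t$ are connected in $G(J)$. Theorem 5.1 shows that $s$ and $t$ are connected in $G(I)$. ∎

We can now prove the main result.

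**Theorem 5.4.** *Let $\Gamma$ be a finite constraint language on a finite domain. If $\Gamma$ has linear diameter, then $\mathrm{RCSP}(\Gamma)$ is in P. In particular, if $\Gamma^c$ has linear diameter, then $\mathrm{RCSP}_{\mathrm C}(\Gamma)$ is in P.*

*Proof.* By Theorem 3.1, $\Gamma$ is $K$-bounded for a constant $K$. By Theorem 4.1, all components of its solution complexes are contractible. Lemma 5.3 thus shows that $(I,s,t)$ is a yes instance if and only if $\mathrm{LP}_K(I,s,t)$ is feasible.

If $r\ge1$ bounds the arities in $\Gamma$, this program has at most $(n+m)(1+Kn|D|)^{Kr}$ variables and polynomially many equations, with coefficients in $\{0,1,-1\}$. It can be constructed and tested for feasibility in polynomial time. ∎

The instances $J$ and $J'$ occur only in the correctness proof. The algorithm never constructs them.

## 6 Constraint languages with linear diameter

We compare Theorem 5.4 with earlier tractable classes, and then give a further class to which it applies.

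### 6.1 Languages described by partial operations

Suppose that $\Gamma$ is invariant under an ordered partial Maltsev operation. Then so is $\Gamma^c$. Kimura [16, Section 3.2] proved that every solution is joined to the minimum of its component by a decreasing path. Hence $\Gamma^c$ is $2(|D|-1)$-bounded, and it satisfies the hypothesis of Theorem 5.4.

For Boolean $\Gamma$, the language $\Gamma^c$ has linear diameter if and only if $\Gamma$ is safely tight [14, 25]. Thus Theorem 5.4 also covers the entire polynomial side of the Boolean dichotomy.

In the presence of constants, our hypothesis depends only on the set $\mathrm{pPol}(\Gamma)$ of partial operations under which $\Gamma$ is invariant.

**Proposition 6.1.** *Let $\Gamma_1$ and $\Gamma_2$ be constraint languages on $D$ with $\mathrm{pPol}(\Gamma_1)\subseteq\mathrm{pPol}(\Gamma_2)$. If $\Gamma_1^c$ has linear diameter, then so does $\Gamma_2^c$.*

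*Proof.* By the theorem of Geiger and Romov [13, 23], each nonempty relation of $\Gamma_2$ is a conjunction of relations of $\Gamma_1$ and equalities, without additional variables. Take an instance over $\Gamma_2^c$ with a solution $s$, and rewrite its constraints in this way.

An equality between two distinct variables prevents both from changing along any walk. Replace each such equality by constraints fixing the two variables to their values in $s$, and delete trivial equalities. This leaves the component of $s$ unchanged and gives an instance over $\Gamma_1^c$ on the same variables. ∎

### 6.2 An extension of safely componentwise bijunctive relations

Let $T$ be the universal covering tree of the complete graph on $D$, with covering map $\pi:T\to D$. Applied coordinatewise, $\pi$ is a covering map from the Cartesian power $T^r$ to the Hamming graph on $D^r$. For vertices $a,b,c$ of $T$, the *median* $\mathrm{med}(a,b,c)$ is the unique vertex common to the three paths between them.

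**Definition 6.2.** A *lifted component* of $R\subseteq D^r$ is a component of the subgraph of $T^r$ induced by $\pi^{-1}(R)$. The relation $R$ is *componentwise tree-median* if each lifted component is finite and closed under coordinatewise medians. It is *safely componentwise tree-median* if this also holds for every relation obtained from $R$ by identification of variables.

For $|D|=2$, the tree is a single edge and the median is the majority operation. The definition then reduces to safe componentwise bijunctivity.

**Proposition 6.3.** *If every relation of a constraint language $\Gamma$ is safely componentwise tree-median, then $\Gamma^c$ has linear diameter. Consequently, $\mathrm{RCSP}_{\mathrm C}(\Gamma)$ is in P.*

*Proof.* Singleton relations satisfy Definition 6.2. Each relation has finitely many lifted components up to coordinatewise deck transformations. So the sizes of all lifted components are bounded by a constant $K$.

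Consider a walk from $s$ to $t$ in an instance. A variable occurring in no constraint needs at most one change, so assume that there are none. Lift the walk to a walk $u^0,\dots,u^L$ in $T^V$, and define
$$v^0=u^0,\qquad v^{j+1}=\mathrm{med}(v^j,u^{j+1},u^L).$$
Then $v^L=u^L$. On the variables of any constraint, all the $u^j$ lie in one lifted component. Hence so do all the $v^j$, and each $\pi(v^j)$ is a solution.

The vertex $v^j_x$ lies on the path from $u^j_x$ to $u^L_x$. Therefore $v^{j+1}_x=v^j_x$ whenever $u^{j+1}_x=u^j_x$. After deleting repetitions, the solutions $\pi(v^j)$ form a walk from $s$ to $t$.

Finally, $v^{j+1}_x$ lies on the path from $v^j_x$ to $u^L_x$. Each change of $x$ thus decreases its distance to $u^L_x$, which is initially less than $K$. So $\Gamma^c$ is $K$-bounded. ∎

The next example shows that, already on three elements, the number of changes needed in a language with linear diameter has no bound in terms of $|D|$. Its alternating tuples are borrowed from the relations $M^{(r)}$ of [16].

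**Example 6.4.** Let $D=\{0,1,2\}$, so that $T$ is the path on $\mathbb Z$ and $\pi$ is reduction modulo $3$. Let $b^0=(0,1,0,1,\dots)\in\{0,1\}^k$, and obtain $b^j$ by flipping the first $j$ coordinates of $b^0$. Put
$$R_k=\{(j\bmod3,\ b^j),\ ((j+1)\bmod 3,\ b^j):\ 0\le j\le k\}.$$
The solution graph of $R_k$ is the path
$$(0,b^0),\ (1,b^0),\ (1,b^1),\ (2,b^1),\ (2,b^2),\ \dots,$$
along which the first variable changes $k+1$ times. In a lift of any subpath, every coordinate is monotone. The median of three of its tuples is therefore the middle one, and $R_k$ is componentwise tree-median.

This property survives identification of variables. There are two cases.

- Suppose that the first coordinate is identified with another one. The resulting relation is a subset of $\{b^0,\dots,b^k\}$ with some repeated coordinates deleted. It takes values in $\{0,1\}$, so its components lift isomorphically. Each coordinate is monotone in $j$, so again the median of three tuples is one of them.
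- Suppose that the first coordinate is not identified with another one. Two nonadjacent tuples of $R_k$ differ either in the first coordinate and another coordinate, or in two consecutive Boolean coordinates on which they read $01$ and $10$. If both tuples survive, these two coordinates have not been identified. No new edges appear, and the components are subpaths of the original path.

Let $\Gamma_k$ consist of $R_k$ and the relation $\{(1,0,0),(0,1,0),(0,0,1)\}$. The latter relation and its identifications have edgeless solution graphs. By Proposition 6.3, $\Gamma_k^c$ has linear diameter and $\mathrm{RCSP}_{\mathrm C}(\Gamma_k)$ is in P, although $\mathrm{CSP}(\Gamma_k)$ is NP-complete [24]. For $k\ge4$, the language $\Gamma_k$ is not $4$-bounded. It is therefore not invariant under the ordered partial Maltsev operation of any order on $D$.

## 7 Conclusion

For a fixed finite constraint language, a linear bound on the diameters of all solution graph components implies a polynomial-time decision algorithm for reconfiguration. Tractability can thus be established by any proof of such a bound, including a nonconstructive one.

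Three questions remain open. First, under the same hypothesis, can a walk be found in polynomial time? Second, can the exponent in Theorem 5.4 be made independent of the language? Third, is there a finite language whose diameter function is neither $O(n)$ nor $\Omega(n^2)$? By Theorem 4.1 and Lemma 5.3, our linear programs would be sound for such a language, but no fixed $K$ would bound the number of changes.
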